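\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{C}}
\newcommand{\ev}{\mathbf{e}}

\begin{document}

\title{Simultaneous State and Model Estimation for Analytic Control-Affine Systems from One Universal Probing Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An explicit bounded probing signal is constructed for which one arbitrarily short output record determines the input-output map of every analytic control-affine system. The state is not measured, its dimension is unknown, and no controllability, observability, or excitation hypothesis is made. The prior information consists of a growth bound on the Chen--Fliess coefficients and a bound $\delta$ on the measurement noise. Uniformly over systems of all orders, a linear program predicts the response to every input in a unit ball, on a horizon set by the growth bound, with error $\exp(-c\sqrt{\log(1/\delta)})$. No other input or estimator improves this rate, except in the constant $c$. For each fixed system, a second estimator finds the minimal order once $\delta$ is small. It recovers a local minimal realization, and the input-output map on any finite horizon over which the solutions stay in a compact set, with error $O(\delta^{\kappa})$. The exponent $\kappa>0$ depends on the system and the horizon.
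\end{abstract}

\section{Introduction}

A system that adapts online can rarely afford to be excited forever, so it has to learn its dynamics from a finite stretch of informative data. Concurrent learning does so by storing the data in a history stack, and it gives parameter convergence once the stack has full rank \cite{Chowdhary,Parikh}. In \cite{Source}, Kamalapurkar extends the approach to second-order nonlinear systems in which only the position is measured. The unknown function is expanded in a fixed basis, the dynamics are integrated twice, and the regressors are evaluated along the state of an observer.

Two issues remain in that result. The rank condition is an assumption on the response of the unknown system, and no input is provided that enforces it. In addition, the ultimate bound contains the approximation error of the basis. A larger basis reduces that error but degrades the conditioning of the stack, so it is not clear that the bound can be driven to zero. Later observers for finite excitation, such as \cite{Ortega,Taghavifar}, also assume a finite parameterization and an excitation condition. The underlying question is whether a probing signal can be fixed in advance so that one finite, noisy output record determines the entire unknown system, and if so, how accurately.

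For exact data, a qualitative answer is known. Sussmann \cite{Sussmann} showed that each analytic system has inputs that separate all its distinguishable states. Sontag and Wang \cite{SontagWang} showed that a single smooth input serves all analytic systems, and that no analytic input does. Bilinear systems are treated in \cite{SWM}. These results give no error bound under noise. Recent work gives a zero-one law for identification from one experiment with a finite dictionary \cite{Boulle}, finite-sample bounds for linearly parameterized systems \cite{Musavi}, and uniqueness and stability from long chaotic trajectories \cite{Shumaylov}. In all three the state is observed, and \cite{Boulle} lists quantitative stability and partial observation as open questions.

In this paper, a quantitative answer is obtained for analytic control-affine systems with an unmeasured state of unknown dimension, under a known growth bound (Assumption \ref{as:growth}). For a system with one input, the probing signal is $0$ or $1$ according to whether the first odd digit of the normalized time, written in base five, is $1$ or $3$. Theorem \ref{thm:uniform} shows that the best worst-case prediction error, over systems of all orders and on a short horizon, is $\exp(-\Theta(\sqrt{\log(1/\delta)}))$, and that this signal attains it. Theorem \ref{thm:holder} shows that the same record identifies each individual system at a H\"older rate, with constants that depend on the system. For analytic, accessible systems of the form studied in \cite{Source}, the unknown function itself is recovered at a H\"older rate, including in regions that the trajectory never visits (Corollary \ref{cor:second}).

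Several ideas are borrowed. Iterated integrals of the input are classical regressors \cite{Isidori,Gray}, and the realization theory is due to Fliess \cite{Fliess}. The use of a rough signal to separate drift from input terms is the principle of the Norris lemma \cite{Norris,HairerPillai}, and Lemma \ref{lem:interp} is an inequality of Landau--Kolmogorov type. Lemma \ref{lem:prop} uses the scaling maps of \cite{NSW} and reduces a doubling index from scale to scale, in the spirit of \cite{LM}. That a curve can control holomorphic functions of several variables was discovered by Diederich and Forn\ae ss \cite{DF}.

Section \ref{sec:error} derives an error system whose regressors depend on the input alone. Section \ref{sec:probe} constructs the probing signal. Sections \ref{sec:param} and \ref{sec:state} describe the estimators, and Section \ref{sec:analysis} analyzes them. Section \ref{sec:second} returns to second-order systems, and Section \ref{sec:conclusion} closes with open problems.

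\section{Error System for Estimation}\label{sec:error}

The plant is\footnote{For vectors, $|\cdot|$ is the maximum norm, and $\Delta(\zeta,r)=\{z\in\C^n:|z-\zeta|\le r\}$, $\Delta_r=\Delta(0,r)$. The symbols $c,C$ denote positive constants that are independent of $\delta$ and of the noise, and that may change from line to line.}
\begin{equation}
\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad x(0)=x_0,\qquad y=h(x),\label{eq:plant}
\end{equation}
where the vector fields $f_i$ and the scalar function $h$ are real analytic on an open subset of a Euclidean space. The number of inputs $m\ge1$ is known. The maps $f_i$ and $h$, the point $x_0$, and the dimension of $x$ are unknown. An input is called admissible if it is measurable and $\sum_{i=1}^m|u_i(t)|\le1$. The measured signal $\bar y$ satisfies
\[
|\bar y(t)-y(t)|\le\delta,
\]
where $\delta$ is known and small. Throughout, $L\triangleq\log(1/\delta)$.

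Let $u_0\equiv1$, and let $v,w$ denote words in the letters $0,\dots,m$, with $|w|$ the length of $w$. Define
\[
E_\emptyset=1,\quad E_{wi}(t)=\int_0^tE_w(s)u_i(s)\,ds,\qquad h_\emptyset=h,\quad h_{iw}=\nabla h_w\cdot f_i,\qquad \theta_w=h_w(x_0).
\]
For admissible inputs, $\sum_{|w|=k}|E_w(t)|\le(2t)^k/k!$. Repeated integration of (\ref{eq:plant}) gives the Chen--Fliess series
\begin{equation}
y(t)=\sum_w\theta_wE_w(t).\label{eq:series}
\end{equation}

\begin{assumption}\label{as:growth}
Constants $M,T>0$ with $4MT\le1$ are known such that $\theta$ belongs to
\[
\mathcal B\triangleq\{\theta:|\theta_w|\le M^{|w|}|w|!\ \text{for all }w\},
\]
and (\ref{eq:series}) holds on $[0,T]$ for every admissible input.
\end{assumption}

By Cauchy's estimates, every analytic plant satisfies these conditions for some $M$ and $T$ after $y$ is scaled \cite[Ch.~3]{Isidori}. Errors in $\theta$ are measured by the worst error that they cause in the predicted output,
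\[
\|\theta\|\triangleq\sup\Big\{\Big|\sum_w\theta_wE_w(t)\Big|:u\text{ admissible},\ 0\le t\le T\Big\}.
\]

For any $\theta\in\mathcal B$, let $y_w(t)\triangleq\sum_v\theta_{vw}E_v(t)$. If $\theta$ comes from a plant, then $y_w(t)=h_w(x(t))$ for small $t$. On $[0,T]$,
\begin{gather}
\dot y_w=\sum_{i=0}^mu_iy_{iw},\label{eq:chain}\\
|y_w|\le M^kk!\sum_{j\ge0}\binom{j+k}{k}(2MT)^j\le2(2M)^kk!,\qquad k=|w|,\label{eq:apriori}
\end{gather}
and $y_w(0)=\theta_w$. For $|w|=k<d$, iterating (\ref{eq:chain}) forward or backward from $t$ gives the Taylor estimate
\begin{equation}
|y_w(s)-y_w(t)|\le\sum_{j=1}^{d-k-1}\frac{(2|s-t|)^j}{j!}\max_{|v|=k+j}|y_v(t)|+\frac{(2|s-t|)^{d-k}}{(d-k)!}\max_{|v|=d}\sup|y_v|,\label{eq:taylor}
\end{equation}
where the supremum is over the times between $s$ and $t$.

The relation (\ref{eq:series}) is linear in $\theta$, and its regressors contain no state estimate. Stored data therefore never need to be purged, and excitation becomes a property of the input alone. The usual probing signals do not have this property. For a finite sum of sinusoids, or a piecewise constant signal with finitely many switches, the functions $E_w$ with $|w|\le d$ span a space whose dimension is polynomial in $d$. The number of words is exponential in $d$, so some nonzero, finitely supported $\theta$ produces the output zero.

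\section{Probing Signal Design}\label{sec:probe}

Fix any duration $0<\tau\le\min\{T,1\}$. Let $b\triangleq2m+3$, let $\ev_0=0$, and let $\ev_1,\dots,\ev_m$ be the unit vectors of $\R^m$.

\begin{defn}
The interval $[0,\tau]$ is the \emph{cell} of generation zero. Each cell is divided into $b$ equal closed intervals, numbered $0,\dots,2m+2$. Those with even numbers are the cells of the next generation, and those with odd numbers are \emph{plateaus}. The probing signal $u^*$ equals $\ev_i$ in the interior of every plateau with number $2i+1$, and it is zero elsewhere. The set of times that lie in a cell of every generation is denoted by $\K$.
\end{defn}

The set $\K$ is compact and contains the endpoints of all cells and plateaus. On every cell, $u^*$ is a time-compressed copy of itself. The following lemma quantifies the excitation that it provides.

\begin{lem}\label{lem:interp}
Let the absolutely continuous functions $y_w:[0,\tau]\to\C$ satisfy (\ref{eq:chain}) with $u=u^*$. Fix $d\ge1$, and let
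\[
a_k=\max_{|w|=k}\max_{\K}|y_w|\quad(k<d),\qquad a_d=\max_{|w|=d}\max_{[0,\tau]}|y_w|.
\]
Let $A=\log(4b^2+20)$. Then, for $0<\rho\le\tau e^{-2Ad}$ and $0\le k\le d$,
\[
a_k\le\rho^{-k}\max\{a_0,\ e^{Ad^2}\rho^da_d\}.
\]
\end{lem}

\begin{proof}
Let $1\le k<d$, $|w|=k-1$, $t\in\K$, and $0<\ell\le\tau$. Some cell that contains $t$ has length in $(\ell/b,\ell]$. By (\ref{eq:taylor}), for every letter $i$ and every $s$ in this cell,
\[
|y_{iw}(s)-y_{iw}(t)|\le R\triangleq\sum_{j=1}^{d-k}\frac{(2\ell)^j}{j!}a_{k+j}.
\]
Each of the $m+1$ plateaus obtained by dividing the cell is longer than $\ell/b^2$ and has its endpoints in $\K$. Hence, the mean of $\dot y_w$ over such a plateau has modulus at most $2b^2a_{k-1}/\ell$. On the first plateau $\dot y_w=y_{0w}$, and on the others $\dot y_w=y_{0w}+y_{iw}$. Therefore,
\[
|y_{0w}(t)|\le\frac{2b^2a_{k-1}}{\ell}+R,\qquad|y_{0w}(t)+y_{iw}(t)|\le\frac{2b^2a_{k-1}}{\ell}+2R\quad(i\ge1).
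\]
Maximizing over $t$ and $w$ yields
\begin{equation}
a_k\le\frac{4b^2a_{k-1}}{\ell}+3\sum_{j=1}^{d-k}\frac{(2\ell)^j}{j!}a_{k+j}.\label{eq:onestep}
\end{equation}

Suppose that the maximum of $a_k\rho^ke^{Ak^2}$ over $0\le k\le d$ is positive and is attained at some $0<k<d$. Take $\ell=\rho e^{2Ak}\le\tau$. Maximality gives $a_{k+j}\le a_k\ell^{-j}e^{-Aj^2}$ for $-1\le j\le d-k$. Then (\ref{eq:onestep}) implies
\[
1\le e^{-A}\big(4b^2+3(e^2-1)\big)<1,
\]
a contradiction. The maximum is thus attained at $k=0$ or $k=d$, which proves the claim.
\end{proof}

If $\theta$ is supported on words shorter than $d$, then $a_d=0$, and the lemma gives $\max_w|\theta_w|\le e^{Cd^2}\max_\K|y|$. The finite excitation condition therefore holds for every truncation of (\ref{eq:series}), with an explicit constant. For infinite series, the following form is used.

\begin{lem}\label{lem:coeff}
In the setting of Lemma \ref{lem:interp}, suppose that $|y_w|\le B^{|w|+1}|w|!$ on $[0,\tau]$ for all $w$, and that $|y_\emptyset|\le B\delta$ on $\K$, where $B\ge1$ and $L\ge1$. Then
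\[
|y_w(t)|\le B\delta\,e^{C|w|\sqrt L},\qquad t\in\K,\quad|w|\le\sqrt L,
\]
where $C$ depends only on $m$, $\tau$, and $B$.
\end{lem}

\begin{proof}
Take $d=\lceil\sqrt L\rceil$ and $\rho=e^{-C\sqrt L}$. For large $C$, both $\rho\le\tau e^{-2Ad}$ and $e^{Ad^2}\rho^dB^{d+1}d!\le\delta$ hold, and Lemma \ref{lem:interp} applies.
\end{proof}

\section{Parameter Estimator Design}\label{sec:param}

The signal $u^*$ is applied once. Let $N=\lceil\log_2(1/\delta)\rceil$. The history stack holds $\bar y(t_j)$ and the regressors $E_w(t_j)$, $|w|\le N$, at the times $t_j=j\delta\in[0,\tau]$, $j=0,1,\dots$. The estimate $\hat\theta$ is any element of $\mathcal B$ that is supported on words of length at most $N$ and satisfies
\begin{equation}
\Big|\bar y(t_j)-\sum_{|w|\le N}\hat\theta_wE_w(t_j)\Big|\le2\delta\qquad\text{for all }j.\label{eq:lp}
\end{equation}
This is a linear feasibility problem of size polynomial in $1/\delta$. The truncation of $\theta$ solves it, because the omitted terms sum to at most $\sum_{k>N}(2MT)^k\le\delta$.

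Let $\hat y_w(t)\triangleq\sum_v\hat\theta_{vw}E_v(t)$, evaluated along $u^*$. The differences $y_w-\hat y_w$ satisfy (\ref{eq:chain}) and twice the bound (\ref{eq:apriori}). In particular, $y_\emptyset-\hat y_\emptyset$ has Lipschitz constant $16M$. Its modulus is at most $3\delta$ at the sampling times, and hence at most $(3+16M)\delta$ on $[0,\tau]$. Lemma \ref{lem:coeff} gives
\begin{equation}
|y_w(t)-\hat y_w(t)|\le C_0\,\delta\,e^{C_0|w|\sqrt L},\qquad t\in\K,\quad|w|\le\sqrt L,\label{eq:key}
\end{equation}
where $C_0\ge1$ depends only on $m$, $M$, and $\tau$. Every fixed Lie derivative of the output is thus estimated on $\K$ with error $\delta^{1-o(1)}$.

\section{State Estimator and Realization}\label{sec:state}

The signals $\hat y_w$ serve as state estimates, once it is known which of them form a coordinate system. Consider the infinite matrix whose rows are indexed by the formal iterated Lie brackets $Y$ of $f_0,\dots,f_m$ (including the $f_i$ themselves), whose columns are indexed by words $w$, and whose entries are
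\begin{equation}
\nabla h_w(x_0)\cdot Y(x_0).\label{eq:hankel}
\end{equation}
If $Y$ has length $k$, then (\ref{eq:hankel}) is a fixed signed sum of at most $2^k$ coefficients $\theta_{vw}$ with $|v|=k$. The matrix therefore depends on $\theta$ alone. Its rank $n$ is called the Lie rank, and it is at most the dimension of the plant.

The realization theorem of Fliess \cite{Fliess}, \cite[Sec.~3.4]{Isidori} states that a sequence in $\mathcal B$ with finite Lie rank $n$ is the coefficient sequence of an analytic system of the form (\ref{eq:plant}) defined near a point of $\R^n$. Such a system is called a minimal realization. By (\ref{eq:hankel}), its brackets span $\R^n$ at its initial state. Moreover, if a nonzero $n\times n$ minor has columns $w_1,\dots,w_n$, then the functions $h_{w_1},\dots,h_{w_n}$ of the minimal realization are local coordinates on it. The estimator has three stages.

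\emph{Stage 1 (order and state):} Fix an enumeration of all square minors, including the empty minor, whose value is one. Evaluate at $\hat\theta$ every minor whose size, bracket lengths, and word lengths are at most $\log L$. Among those of modulus greater than $\delta^{1/2}$, take the first one of the largest size. Let $\hat n$ be its size and $w_1,\dots,w_{\hat n}$ its columns, and set
\[
\hat\xi=(\hat y_{w_l})_{l\le\hat n},\qquad\hat\eta=\big((\hat y_{0w_l})_{l\le\hat n},\dots,(\hat y_{mw_l})_{l\le\hat n},\hat y_\emptyset\big).
\]
If $\hat n=0$, the model is the constant output $\hat\theta_\emptyset$, and the other stages are omitted.

\emph{Stage 2 (dynamics):} For an integer $j\ge1$, a \emph{$j$-fit} is a holomorphic map $\hat\Pi=(\hat g_0,\dots,\hat g_m,\hat\psi)$ on the interior of $\Delta(\hat\xi(0),3/j)$ that is real at real points, is bounded by $j$, and satisfies
\[
|\hat\xi(t)-\hat\xi(0)|\le1/j,\qquad|\hat\Pi(\hat\xi(t))-\hat\eta(t)|\le\delta^{1/2},\qquad t\in\K\cap[0,\tau b^{-j}].
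\]
Choose a $j$-fit with the least possible $j$. The model has vector fields $\hat g_i$, output map $\hat\psi$, and initial state $\hat\xi(0)$.

\emph{Stage 3 (prediction):} Given an admissible input $u$ and a time $t$, let $\hat\phi(\lambda)$, $0\le\lambda\le1$, be the output of the model at time $t$ when all its vector fields are multiplied by $\lambda$. Set $\hat\phi(\lambda)=0$ if the solution leaves the domain of the model. Find the least integer $j\ge1$ for which some function $\check\phi$ is holomorphic and bounded by $j$ on the complex $1/j$-neighborhood of $[0,1]$, and is within $\delta^{1/j}$ of $\hat\phi$ on $[0,1/j]$. The prediction of $y(t)$ is $\operatorname{Re}\check\phi(1)$.

If a stage has no solution, the estimator returns zero. Under the hypotheses of Theorem \ref{thm:holder}, this does not occur for small $\delta$.

\section{Stability Analysis}\label{sec:analysis}

The analysis has three parts. First, (\ref{eq:key}) is turned into a bound that is uniform over plants, and a dimension count shows that the bound is optimal. Second, the self-similarity of $u^*$ is used to show that a bounded holomorphic function that is small along the probing trajectory is small on every compact set. Third, this fact is applied to the error of the model from Stage 2.

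\begin{thm}\label{thm:uniform}
There are $c,C,\delta_0>0$, depending only on $m$, $M$, $T$, and $\tau$, such that the following hold for $\delta<\delta_0$.

(i) For every plant that satisfies Assumption \ref{as:growth}, the estimate (\ref{eq:lp}) obtained from the response to $u^*$ satisfies $\|\theta-\hat\theta\|\le e^{-c\sqrt L}$.

(ii) Consider any deterministic procedure that performs at most $e^{\sqrt L}$ experiments of length $T$, each started at $x_0$, with admissible inputs that may depend on all earlier measurements. For some plant that satisfies Assumption \ref{as:growth} and some noise bounded by $\delta$, its worst prediction error over admissible inputs on $[0,T]$ is at least $e^{-C\sqrt L}$.
\end{thm}

\begin{proof}
(i) Let $k_0=\lfloor\sqrt L/(2C_0)\rfloor$. Use (\ref{eq:key}) at $t=0$ for words of length at most $k_0$, and use $\theta,\hat\theta\in\mathcal B$ for longer words. This gives
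\[
\|\theta-\hat\theta\|\le C_0\delta^{1/2}\sum_{k\le k_0}\frac{(2T)^k}{k!}+2\sum_{k>k_0}(2MT)^k\le C_0e^{2T}\delta^{1/2}+2^{1-k_0}.
\]

(ii) Supply the procedure with measurements that are identically zero, and record the inputs that it selects. Let $d=\lceil2\sqrt L\rceil$, so that there are at most $2^d$ of them. For each of these inputs, impose the linear conditions
\[
y_w(jT2^{-d})=0,\qquad|w|<d,\quad0\le j<2^d,
\]
on a sequence $\theta$ supported on words of length at most $3d$. There are fewer than $4^d(m+1)^d\le(m+1)^{3d}$ conditions and more than $(m+1)^{3d}$ unknowns. Take a nonzero solution, and scale it so that
\begin{equation}
\max_w\frac{|\theta_w|}{M^{|w|}|w|!}=1.\label{eq:normal}
\end{equation}
Both $\theta$ and $-\theta$ lie in $\mathcal B$, and both are realized by bilinear plants whose states are the $E_w$ with $|w|\le3d$. By (\ref{eq:apriori}) and (\ref{eq:taylor}), in each experiment
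\[
|y(t)|\le\frac{(2T2^{-d})^d}{d!}\,2(2M)^dd!\le2^{1-d^2}\le\delta.
\]
Both plants are therefore consistent with the zero measurements, and for one of them the prediction error is at least $\|\theta\|$.

It remains to bound $\|\theta\|$ from below. Let $w$ attain the maximum in (\ref{eq:normal}), and let $k=|w|$, so that $d\le k\le3d$. For a word $v=i_1\cdots i_k$, apply the constant inputs $\ev_{i_1},\dots,\ev_{i_k}$ for durations $s_1,\dots,s_k\ge0$ with $\sum_ls_l\le T$. The final output is a polynomial $P(s)$ of degree at most $3d$, and $|P(s)|\le\|\theta\|$. Let $\bar\theta_v$ be its coefficient of $s_1\cdots s_k$. This coefficient is the sum of $\theta_{v'}$ over the words $v'$ obtained by replacing any subset of the nonzero letters of $v$ with $0$. Inclusion-exclusion gives $|\theta_w|\le2^k\max_{|v|=k}|\bar\theta_v|$.

By the Bernstein--Walsh inequality, a polynomial of degree at most $3d$ that is bounded by one on $[0,1]$ is bounded by $6^{3d}$ on the unit circle. Apply this to $\lambda\mapsto P(\lambda s)$. The homogeneous part $P_k$ of degree $k$ then satisfies $|P_k(s)|\le6^{3d}\|\theta\|$ for the same $s$. With $\mathbf 1_S$ the indicator vector of $S$,
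\[
(T/k)^k\,\bar\theta_v=\sum_{S\subset\{1,\dots,k\}}(-1)^{k-|S|}P_k\big((T/k)\mathbf 1_S\big).
\]
Hence $M^kk!=|\theta_w|\le4^k6^{3d}(k/T)^k\|\theta\|$. Since $k!\ge(k/e)^k$, it follows that $\|\theta\|\ge(MT/(24e))^{3d}\ge e^{-C\sqrt L}$.
\end{proof}

The order of the plants in the lower bound grows as $\delta\to0$. For a fixed plant, finite dimension gives a much stronger estimate. Its proof uses three standard facts about plurisubharmonic functions, of which $\log|H|$, with $H$ holomorphic, is the basic example.
\begin{enumerate}
\item[(F1)] The maximum of a plurisubharmonic function over a polydisc with fixed center is a convex, nondecreasing function of the logarithms of the radii \cite[Ch.~4]{Hormander}.
\item[(F2)] A sequence of nonpositive plurisubharmonic functions on a connected open set either tends to $-\infty$ locally uniformly or has a subsequence that converges in $L^1_{\rm loc}$ to a plurisubharmonic function $V\not\equiv-\infty$ \cite[Chs.~3--4]{Hormander}.
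\item[(F3)] (Siu \cite{Siu}) If $V\not\equiv-\infty$ is plurisubharmonic on a connected open set and $\varepsilon>0$, then the points $\zeta$ at which the Lelong number $\lim_{r\to0}(\max_{\Delta(\zeta,r)}V)/\log r$ is at least $\varepsilon$ form a closed, nowhere dense analytic subset.
\end{enumerate}

\begin{lem}\label{lem:prop}
Let $f_0,\dots,f_m$ be real analytic vector fields whose brackets span $\R^n$ at $x_0$. Let $x(\cdot)$ be the response to $u^*$ from $x_0$ on $[0,\tau']$, where $0<\tau'\le\tau$, and suppose that it lies in a connected open set $\Omega\subset\C^n$. For every compact $\chi\subset\Omega$, there is $\kappa\in(0,1]$ such that every holomorphic function $H$ on $\Omega$ with $|H|\le1$ satisfies
\[
\max_\chi|H|\le\Big(\max_{t\in\K\cap[0,\tau']}|H(x(t))|\Big)^{\kappa}.
\]
\end{lem}

\begin{proof}
\emph{Step 1 (uniqueness):} Suppose that $H$ is holomorphic near $x_0$ and that $H(x(t))=0$ for all small $t\in\K$. On a short initial cell, Cauchy's estimates show that the Lie derivatives $H_w(x(t))$ satisfy the hypotheses of Lemma \ref{lem:coeff} for every small $\delta$. Letting $\delta\to0$ gives $H_w(x_0)=0$ for all $w$. If $Y_1,\dots,Y_n$ are brackets that span at $x_0$, the Taylor series of $z\mapsto H(\exp(\sum_jz_jY_j)x_0)$ is then zero. Thus $H$ vanishes near $x_0$.

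\emph{Step 2 (scaled charts):} Brackets of bounded length span near $x_0$. For each $k$ up to that length, form the matrix of all brackets of length at most $k$, and choose a largest minor that does not vanish identically near $x_0$. By Step 1, the product of these minors is nonzero at $x_*=x(t_*)$ for some small $t_*\in\K$ with $t_*<\tau'$. All the ranks are constant on a complex neighborhood of $x_*$.

There are therefore brackets $Y_1,\dots,Y_n$, of lengths $\omega_1,\dots,\omega_n$, that form a frame near $x_*$ and have the following property. Every bracket of length $k$ is a combination, with holomorphic coefficients, of those $Y_j$ for which $\omega_j\le k$. Let $\bar\omega=\max_j\omega_j$. For a constant $\alpha>0$, a point $x$ near $x_*$, and small $\rho>0$, define
\[
Z_j=\alpha\rho^{\omega_j}Y_j,\qquad\Phi_{x,\rho}(z)=\exp\Big(\sum_jz_jZ_j\Big)x,\qquad Q(x,\rho)=\Phi_{x,\rho}(\Delta_1).
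\]
For small $\rho$, the map $\Phi_{x,\rho}$ is biholomorphic on a neighborhood of $\Delta_4$. The property of the frame gives $[Z_j,Z_k]=\sum_lc_{jk}^lZ_l$ with $|c_{jk}^l|\le C\alpha$, uniformly in $\rho\le1$.

Let $\gamma(s,z)=\exp(s\sum_jz_jZ_j)x$, and write $\partial\gamma/\partial z_k=\sum_lJ_{lk}(s,z)Z_l(\gamma)$. The variational equation becomes
\[
\partial_sJ=I-\Gamma J,\qquad J(0,z)=0,\qquad\Gamma_{lk}=\sum_jz_jc_{jk}^l(\gamma).
\]
Fix $\alpha$ so small that $J(1,z)^{-1}$ is within $1/2$ of $I$, in the induced norm, for $z\in\Delta_4$. The columns of $J(1,z)^{-1}$ are the fields $Z_j$ written in the chart $\Phi_{x,\rho}$.

Let $\zeta\in\Delta_1$ and $x'=\Phi_{x,\rho}(\zeta)$. The transition map $\Psi=\Phi_{x,\rho}^{-1}\circ\Phi_{x',\rho}$ is obtained by flowing from $\zeta$ along these fields. It therefore satisfies $|\Psi(z)-\zeta-z|\le|z|/2$ on $\Delta_1$. For $r\le1$ it follows that $\Psi(\Delta_r)\subset\Delta(\zeta,2r)$ and, by Brouwer's fixed point theorem, that $\Psi(\Delta_r)\supset\Delta(\zeta,r/2)$. Consequently,
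\begin{equation}
\Phi_{x,\rho}\big(\Delta(\zeta,\lambda^{\bar\omega}/2)\big)\subset Q(x',\lambda\rho)\subset\Phi_{x,\rho}\big(\Delta(\zeta,2\lambda)\big),\qquad0<\lambda\le1.\label{eq:nest}
\end{equation}

To a short cell $[t,t+\ell]$ near $t_*$, attach the chart with $x=x(t)$ and $\rho=\Lambda\ell$, where $\Lambda$ is a constant. Each $\rho f_i$ is a combination of the $Z_j$ with uniformly bounded coefficients. Hence $\Lambda$ can be fixed so that the fields $\ell f_i$, written in this chart, are bounded by $1/4$ on $\Delta_4$. Call these fields $F_i$. At the origin, the bracket of the $F_i$ that corresponds to $Y_j$ equals $(\alpha\Lambda^{\omega_j})^{-1}\partial/\partial z_j$.

Let $\mathcal F$ be the set of all tuples of holomorphic fields on the interior of $\Delta_4$ that are real at real points, are bounded by $1/4$, and have these bracket values at the origin. By Montel's theorem, $\mathcal F$ is compact under locally uniform convergence. For $F\in\mathcal F$, let $z_F$ be the response from the origin to the probing signal of duration one. It stays in $\Delta_{1/2}$. By self-similarity, the trajectory $x(\cdot)$ over a cell, written in the attached chart and in normalized time, is of this form.

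\emph{Step 3 (a point of low vanishing order):} Let $\varepsilon=1/(4(\bar\omega+1))$. Call a plurisubharmonic function $V$ on the interior of $\Delta_4$ normalized if $V\le0$ and $\max_{\Delta_1}V=-1$. Write $W_\zeta(r)=\max_{\Delta(\zeta,r)}V$. The claim is that there is an integer $k\ge1$ with the following property. For every $F\in\mathcal F$ and every normalized $V$, some cell of generation $k$ has a left endpoint $t'$ at which $\zeta=z_F(t')$ satisfies
\begin{equation}
W_\zeta(e^{-k})\ge-\varepsilon k.\label{eq:good}
\end{equation}

Suppose not, and let $(F^k,V_k)$ be a counterexample for each $k$. Since $V_k\le0$, (F1) shows that $V_k\le\varepsilon\log r$ on $\Delta(z_{F^k}(t'),r)$ for $e^{-k}\le r\le1$ and for every left endpoint $t'$ of generation $k$. By compactness and (F2), along a subsequence, $F^k\to F\in\mathcal F$, $z_{F^k}\to z_F$ uniformly, and $V_k\to V\not\equiv-\infty$ in $L^1_{\rm loc}$.

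A left endpoint $t'$ remains a left endpoint in all later generations. Hence, for $r<1$, the bound $V\le\varepsilon\log r$ holds almost everywhere in the interior of $\Delta(z_F(t'),r)$, and by the submean inequality it holds everywhere there. The Lelong number of $V$ at $z_F(t')$ is thus at least $\varepsilon$. Left endpoints are dense in $\K$. By (F3), some nonzero holomorphic function near the origin vanishes at $z_F(t)$ for all small $t\in\K$. The brackets of $F$ span at the origin, so this contradicts Step 1, and the claim follows.

By (F1) and $W_\zeta(1)\le0$, the inequality (\ref{eq:good}) extends to
\begin{equation}
W_\zeta(r)\ge\varepsilon\log r,\qquad0<r\le e^{-k}.\label{eq:good2}
\end{equation}

\emph{Step 4 (iteration):} The lemma is trivial for constant $H$, so let $H$ be nonconstant. Define
\[
G(x,\rho)=\max_{Q(x,\rho)}\log|H|,\qquad\nu(x,\rho)=G(x,4\rho)-G(x,\rho).
\]
By (F1), $G$ is convex in $\log\rho$, and by the maximum principle, $\nu>0$. Consider a cell with attached chart $\Phi_{x,\rho}$, and write $\nu=\nu(x,\rho)$. Since $\Phi_{x,\rho}(\Delta_4)\subset Q(x,4\rho)$, the function
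\[
V=\big(\log|H\circ\Phi_{x,\rho}|-G(x,4\rho)\big)/\nu
\]
is normalized. Step 3 selects a subcell whose length is smaller by the factor $\lambda=b^{-k}$. Let $x'$ be the state at its left endpoint. Since $b\ge5$, one has $4\lambda\le1$ and $\lambda^{\bar\omega+1}\le\lambda^{\bar\omega}/2\le e^{-k}$. Then (\ref{eq:nest}) and (\ref{eq:good2}) give
\begin{equation}
G(x',\rho)\le G(x,4\rho),\qquad G(x',\lambda\rho)\ge G(x,4\rho)-\frac\nu4\log\frac1\lambda.\label{eq:loss}
\end{equation}
By convexity,
\begin{equation}
\nu(x',\lambda\rho)\le\frac{\log4}{\log(1/\lambda)}\big(G(x',\rho)-G(x',\lambda\rho)\big)\le\frac\nu2.\label{eq:halve}
\end{equation}

Start from a cell in $[0,\tau']$ that contains $t_*$. Choose it independently of $H$, and so short that all the sets above lie in $\Omega$. Repeating the selection gives nested cells with sets $Q_j$ and values $G_j$ and $\nu_j$. Since $|H|\le1$, one has $\nu_0\le-G_0$, and (\ref{eq:halve}) gives $\nu_j\le2^{-j}\nu_0$. Summing (\ref{eq:loss}) yields
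\[
G_j\ge G_0-\frac{\nu_0}{2}\log\frac1\lambda\ge\Big(1+\frac12\log\frac1\lambda\Big)G_0.
\]
The cells shrink to a time $t_\infty\in\K$, and the sets $Q_j$ shrink to $x(t_\infty)$. Therefore,
\[
\max_{Q_0}|H|\le|H(x(t_\infty))|^{\kappa_0},\qquad\kappa_0=\Big(1+\frac12\log\frac1\lambda\Big)^{-1}.
\]
The set $Q_0$ has nonempty interior, and neither $Q_0$ nor $\kappa_0$ depends on $H$. Applying (F1) along finitely many chains of overlapping polydiscs in $\Omega$ carries the bound from $Q_0$ to $\chi$, with a smaller exponent.
\end{proof}

\begin{thm}\label{thm:holder}
Let the plant (\ref{eq:plant}) satisfy Assumption \ref{as:growth} and have Lie rank $n$. Let the estimator of Section \ref{sec:state} be applied to its measured response to $u^*$. The following hold for all sufficiently small $\delta$, uniformly over noise bounded by $\delta$, with constants that depend on the plant.

(i) The estimated order is $\hat n=n$. If $n\ge1$, there are a minimal realization $\Pi=(g_0,\dots,g_m,\psi)$ with initial state $\xi_0$ and constants $r,t_1,\kappa>0$, all independent of $\delta$, such that
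\[
|\hat\xi(0)-\xi_0|+\max_{\Delta(\xi_0,r)}|\hat\Pi-\Pi|\le C\delta^{\kappa}.
\]
For every admissible input, the states of the model and of this realization differ by at most $C\delta^\kappa$ on $[0,t_1]$.

(ii) Let $T'<\infty$ be any horizon on which the solutions of (\ref{eq:plant}), for all admissible inputs, exist and stay in one compact subset of the domain of the plant. Then the prediction of $y(t)$ has error at most $C'\delta^{\kappa'}$ for every admissible input and every $t\le T'$. Here $C'$, $\kappa'>0$, and the threshold on $\delta$ also depend on $T'$.
\end{thm}

\begin{proof}
The entries inspected in Stage 1 involve words of length at most $2\log L$. They are bounded by $e^{C\log^2L}$, and by (\ref{eq:key}) their errors are at most $\delta e^{C\sqrt L\log L}$. The minors have size at most $\log L$, so their errors are uniformly $\delta^{1-o(1)}$. For small $\delta$, every minor that vanishes at $\theta$ is therefore rejected, while the first nonzero minor of size $n$ is inspected and exceeds the threshold. Hence $\hat n=n$, and the words $w_1,\dots,w_n$ do not depend on $\delta$ or on the noise.

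If $n=0$, then $\theta_w=0$ for all nonempty $w$, and the claims follow from (\ref{eq:key}). Let $n\ge1$, and write a minimal realization in the coordinates $h_{w_1},\dots,h_{w_n}$. Denote it by $\Pi$, and denote its response to $u^*$ by $\xi(t)$. For small $t$,
\begin{equation}
\xi(t)=(y_{w_l}(t))_{l\le n},\qquad\Pi(\xi(t))=\big((y_{0w_l}(t))_{l\le n},\dots,(y_{mw_l}(t))_{l\le n},y(t)\big).\label{eq:ident}
\end{equation}
By (\ref{eq:key}), $\hat\xi$ and $\hat\eta$ approximate these two signals on $\K$ with error $\delta^{1-o(1)}$.

Choose $j_0$ so large that $\Pi$ is holomorphic and bounded by $j_0$ on $\Delta(\xi_0,4/j_0)$, and that (\ref{eq:ident}) and $|\xi(t)-\xi_0|\le1/(2j_0)$ hold for $t\le\tau b^{-j_0}$. For small $\delta$, the map $\Pi$ is a $j_0$-fit, so Stage 2 stops at some $j\le j_0$. The difference $\hat\Pi-\Pi$ is then holomorphic and bounded by $2j_0$ on the interior $\Omega$ of $\Delta(\xi_0,2/j_0)$. By the definition of a fit and Cauchy's estimates, it is $O(\delta^{1/2})$ at the points $\xi(t)$ with $t\in\K\cap[0,\tau b^{-j_0}]$.

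The brackets of a minimal realization span at $\xi_0$. Lemma \ref{lem:prop}, applied to each component of $(\hat\Pi-\Pi)/(2j_0)$, gives the displayed bound in (i) with $r=1/j_0$ and some $\kappa\le1/2$. Choose $t_1$ so that all admissible trajectories of $\Pi$ stay in $\Delta(\xi_0,r/2)$ on $[0,t_1]$. Gronwall's inequality completes the proof of (i).

For (ii), fix an admissible $u$ and $t\le T'$. Let $\phi(\lambda)$ be the output of the plant at time $t$ when all its vector fields are multiplied by $\lambda$. For real $\lambda\in[0,1]$, the corresponding solution is a reparameterized admissible trajectory of duration $\lambda t$, so it stays in the given compact set. The maps $f_i$ and $h$ extend holomorphically to a neighborhood of that set. By Gronwall's inequality, $\phi$ extends to a bounded holomorphic function on a complex neighborhood of $[0,1]$. The neighborhood and the bound are independent of $u$ and $t$.

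The plant and its minimal realization have the same output for short times. By (i), $|\phi-\hat\phi|\le C\delta^\kappa$ on a fixed interval $[0,\lambda_1]$ with $\lambda_1>0$. Thus, for small $\delta$, the function $\phi$ meets the requirements of Stage 3 for an integer $j_1$ that is independent of $u$, $t$, and $\delta$. The selected function has $j\le j_1$. It follows that $|\check\phi-\phi|\le2j_1$ on the $1/j_1$-neighborhood of $[0,1]$, and that $|\check\phi-\phi|\le2\delta^{1/j_1}$ on $[0,1/j_1]$. The two-constants theorem in one complex variable gives $|\check\phi(1)-\phi(1)|\le C'\delta^{\kappa'}$. Since $\phi(1)=y(t)$, this proves (ii).
\end{proof}

For a fixed plant, an additive disturbance of size $\delta$ in the state equation changes the record by $O(\delta)$. So does setting $u^*$ to zero on the cells of generation $\lceil CL\rceil$, for $C$ large, which leaves a number of switches that is polynomial in $1/\delta$. Theorem \ref{thm:holder} therefore also covers process noise of that size and this finitely switching signal, with smaller exponents, if the estimator is run with $\sqrt\delta$ in place of $\delta$.

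\section{Application to Second-Order Systems}\label{sec:second}

The systems in \cite{Source} have the form
\begin{equation}
\dot p=q,\qquad\dot q=f(p,q,\mu),\label{eq:second}
\end{equation}
where the position $p$ is measured, the velocity $q$ is not, and the actuator command $\mu\in\R^m$ is known and need not enter affinely. Setting $\dot\mu=u$ produces a plant of the form (\ref{eq:plant}) with $x=(p,q,\mu)$, $f_0=(q,f,0)$, and $f_i=\partial/\partial\mu_i$. Under $u^*$, the command $\mu$ is Lipschitz and moves by at most $\tau$.

\begin{cor}\label{cor:second}
Let $f$ be real at real points, holomorphic, and bounded by a known constant on a known connected open complex set $\Omega$ that contains the probing trajectory. Let Assumption \ref{as:growth} hold for each component of $p$, after a known scaling. Suppose that the brackets of $f_0,\dots,f_m$ span at $x_0$, which is the case if $\partial f/\partial\mu$ has full row rank there. Then, from position measurements on $[0,\tau]$ with error at most $\delta$, an estimate $\hat f$ is obtained such that, for every compact $\chi\subset\Omega$ and all small $\delta$,
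\[
\max_\chi|\hat f-f|\le C\delta^\kappa,
\]
where $C,\kappa>0$ depend on the plant, $\tau$, $\Omega$, the bound on $f$, and $\chi$.
\end{cor}

\begin{proof}
Apply (\ref{eq:lp}) to each component of $p$. In vector notation, $y_\emptyset=p$, $y_0=q$, and $y_{00}=f(x)$. By (\ref{eq:key}), the signals $\hat x=(\hat y_\emptyset,\hat y_0,\mu)$ and $\hat y_{00}$ estimate $x$ and $f(x)$ on $\K$ with error $\delta^{1-o(1)}$. Let $\hat f$ be any holomorphic map on $\Omega$ that obeys the known bound and satisfies $|\hat f(\hat x)-\hat y_{00}|\le\delta^{1/2}$ on $\K$. For small $\delta$, the true $f$ is such a map. By Cauchy's estimates, $\hat f-f$ is $O(\delta^{1/2})$ on $x(\K)$, and Lemma \ref{lem:prop} gives the bound.

For the rank statement, the fields $f_i$ with $i\ge1$ span the $\mu$-directions. If $\partial f/\partial\mu$ has full row rank, then the brackets $[f_i,f_0]$ span the $q$-directions, and the brackets $[f_0,[f_i,f_0]]$ supply the $p$-directions.
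\end{proof}

The two-link arm simulated in \cite{Source} is analytic, and for that arm $\partial f/\partial\mu$ is the inverse of the inertia matrix. Given the prior bounds in Corollary \ref{cor:second}, one short position record therefore determines its dynamics on any compact operating region at a H\"older rate. No basis has to be selected, and no approximation error remains in the limit.

\section{Conclusion}\label{sec:conclusion}

For analytic control-affine systems with a known growth bound, finite excitation can be secured by a signal that is fixed before anything else is known about the plant. One record of the response gives the optimal worst-case rate over systems of all orders, up to the constant in the exponent. For each individual system, it gives the minimal order, a local state-space model, and a H\"older rate.

The exponent in Theorem \ref{thm:holder} comes from a compactness argument and may be very small. Theorem \ref{thm:uniform} shows that a H\"older bound cannot be uniform over all orders. Whether one holds uniformly over all plants of bounded order, including nearly uncontrollable ones, is not settled here. Explicit exponents, efficient implementations of Stages 2 and 3, and a numerical evaluation also remain open.

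\end{document}
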